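# On the common spectrum of the two directions of Chatterjee's correlation coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** For continuous data, Chatterjee's coefficients $\xi_n(X,Y)$ and $\xi_n(Y,X)$ are affine functions of $\operatorname{tr}T_n$ and $\operatorname{tr}T_n^{-1}$ for a single positive definite matrix $T_n$. We find the joint limit of $\operatorname{tr}T_n^{p}$ and $\operatorname{tr}T_n^{-p}$ under independence for every $0<p\le1$. The two directions are asymptotically independent and normal exactly when $p\ge1/4$. For $p<1/4$ they converge, after centering alone, to positively correlated Poisson series. Every $p\in(0,1]$ gives a distribution-free test that is consistent against all fixed alternatives with continuous marginals.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. copies of a pair $(X,Y)$ with continuous marginal distributions, and consider testing
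$$H_0:X\perp Y\qquad\text{against}\qquad H_a:X\not\perp Y.$$
Write $R_i$ for the $Y$-rank of the observation with the $i$th smallest $X$. The coefficient of Chatterjee (2021),
$$\xi_n(X,Y)=1-\frac{3}{n^2-1}\sum_{i=1}^{n-1}|R_{i+1}-R_i|,$$
estimates the dependence measure of Dette, Siburg & Stoimenov (2013). Its value can change when $X$ and $Y$ are exchanged. Zhang (2022) proved that under $H_0$, $\sqrt n\,\xi_n(X,Y)$ and $\sqrt n\,\xi_n(Y,X)$ converge to independent $N(0,2/5)$ variables, so that their maximum has a skew normal limit.

The theory has since grown in several directions. Zhang (2023) obtained the joint null limit with Spearman's correlation. Lin & Han (2022) and Kroll (2024) proved asymptotic normality under dependence, and Liu, Shao & Xu (2026) proved moderate deviation estimates. Dong, Han & Yao (2025) studied the matrix of pairwise coefficients of many variables. Asymptotic independence is also known for the numbers of descents of a permutation and its inverse (Chatterjee & Diaconis, 2017; Bercu et al., 2024).

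We ask whether the two directed coefficients are two features of one object, and how far their independence extends within that object. We show that they correspond to the moments of order $1$ and $-1$ of one spectrum. The moments of order $p$ and $-p$ then define a pair of directed coefficients for every $p\in(0,1]$, and we determine the joint null limit of each pair. Zhang's theorem is the case $p=1$. Its conclusion persists down to $p=1/4$, where the variance grows logarithmically, and fails below that value. For $p<1/4$ the limit is not normal, and the limiting correlation of the two directions is positive and of order $1-4p$.

To our knowledge, the fluctuations of this spectrum have not been studied. The closest results concern other sparse random matrices. Ben Arous & Dang (2011) found a change from infinitely divisible to normal limits for linear statistics of one permutation matrix, whose eigenvalues are explicit. Dumitriu et al. (2011) obtained infinitely divisible limits for analytic functions of a random regular graph. Greenhill, Kwan & Wind (2014) expressed the limit law of the number of spanning trees of a random cubic graph through its short cycles. Here the eigenvalues are not explicit and range from order $n^{-2}$ to order $n^2$, so the main task is to control all these scales at once.

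Section 2 introduces the spectrum and states the null results. Section 3 treats dependent data, and Section 4 concludes. The longer proofs are in the Appendix.

## 2 Main results

Assume $n\ge4$. Label the observations by their $Y$-ranks, and let $\sigma(v)$ be the $X$-rank of observation $v$. Under $H_0$, $\sigma$ is a uniform permutation of $[n]=\{1,\dots,n\}$. For a statistic $Z$, write $\overline Z=Z-E_0Z$, where $E_0$ is the null expectation. For a matrix $B$, put $B^\sigma_{uv}=B_{\sigma(u)\sigma(v)}$.

Joining observations with consecutive $Y$-ranks gives the *$Y$-path*. Its Laplacian $L$ is the symmetric matrix defined by $f^TLf=\sum_{v<n}(f_{v+1}-f_v)^2$. Joining observations with consecutive $X$-ranks gives the *$X$-path*, whose Laplacian is $L^\sigma$. Both are positive definite on $\mathbb H=\{f:\sum_vf_v=0\}$. Negative powers are taken on $\mathbb H$ and extended by zero. Define
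$$T_n=L^{-1/2}L^\sigma L^{-1/2}\ \text{ on }\mathbb H,\qquad S_n(p)=\sum_{k=1}^{n-1}\lambda_k^p,$$
where $\lambda_1\ge\dots\ge\lambda_{n-1}>0$ are the eigenvalues of $T_n$.

Our first lemma is proved in Appendix A.1. It rests on the identity between a trace and the stretch of a spanning tree, which was used by Spielman & Woo (2009).

**Lemma 1.** *We have $\prod_k\lambda_k=1$, and exchanging $X$ and $Y$ replaces the eigenvalues by their reciprocals. Moreover,*
$$\xi_n(X,Y)=1-\frac{3S_n(1)}{n^2-1},\qquad \xi_n(Y,X)=1-\frac{3S_n(-1)}{n^2-1}.$$

For example, the ranks $(1,3,4,2)$ give the characteristic polynomial $\lambda^3-5\lambda^2+6\lambda-1$. Its two middle coefficients yield $\xi_4(X,Y)=0$ and $\xi_4(Y,X)=-1/5$.

Since $E_0S_n(1)=(n^2-1)/3$ and $E_0S_n(-p)=E_0S_n(p)$, Chatterjee's coefficients are the case $p=1$ of
$$\xi_{n,p}(X,Y)=1-\frac{S_n(p)}{E_0S_n(p)},\qquad \xi_{n,p}(Y,X)=1-\frac{S_n(-p)}{E_0S_n(p)},\qquad 0<p\le1.$$
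Let $\xi^{sym}_{n,p}$ be the larger of the two.

We next give a joint central limit theorem for statistics that are sums along the two paths (Appendix A.2). Here $\|B\|$ is the Frobenius norm and $\|B\|_{\max}$ is the largest absolute entry.

**Lemma 2.** *Let $B=B_n$ and $B'=B'_n$ be deterministic symmetric matrices with zero row sums. Suppose that $\|B\|_{\max}+\|B'\|_{\max}\to0$ and $4(\|B\|^2+\|B'\|^2)/n\to\varsigma^2<\infty$. Under $H_0$, the centered version of*
$$\operatorname{tr}(BL^\sigma)+\operatorname{tr}(LB'^{\sigma})$$
*converges in distribution to $N(0,\varsigma^2)$, and its variance converges to $\varsigma^2$.*

For $p<1$, the statistic $S_n(p)$ is nonlinear in $L^\sigma$. We study it through
$$\Phi(z)=\sum_k\log(1+z\lambda_k),\qquad z>0.$$
Let $c_p=p\sin(\pi p)/\pi$. The formula $\lambda^p=c_p\int_0^\infty\log(1+z\lambda)z^{-p-1}dz$ and Lemma 1 give
$$\overline{S_n(\pm p)}=c_p\int_0^\infty\overline{\Phi(z)}\,z^{\mp p-1}\,dz,\qquad 0<p<1.\tag{1}$$
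Exchanging $X$ and $Y$ turns $\overline{\Phi(z)}$ into $\overline{\Phi(1/z)}$. Our central estimate compares $\Phi(z)$ with the linear statistic $G(z)=\operatorname{tr}[z(L+2zI)^{-1}L^\sigma]$ (Appendix A.3).

**Lemma 3.** *There is an absolute constant $C$ such that, under $H_0$, for all $n\ge4$ and $0<z\le1$,*
$$\operatorname{sd}[\Phi(z)]+\operatorname{sd}[G(z)]\le C\min\{n^{3/2}z,\ z^{1/4}\log^2(e/z)\},$$
$$\operatorname{sd}[\Phi(z)-G(z)]\le Cz^{3/8}\log^3n.$$

The power $z^{1/4}$, inserted in (1), is the source of the threshold. With $\zeta$ denoting Riemann's zeta function, set
$$v_n(p)=\begin{cases}p^2(2/\pi^2)^{2p}\,\zeta(4p)\,n^{4p-1},&1/4<p\le1,\\[2pt] \dfrac{\sqrt2}{16\pi}\log n,&p=1/4.\end{cases}$$
Integrating Lemma 3 gives the following linearization (Appendix A.4).

**Corollary 1.** *Let $1/4\le p\le1$. Under $H_0$,*
$$\operatorname{Var}\Big[S_n(p)-\frac p2\operatorname{tr}\{(2L^{-1})^pL^\sigma\}\Big]=o(v_n(p)).$$

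Below $1/4$, the fluctuations come from short cycles in the union of the two paths. Parametrize $z\in(0,\infty)$ by $\theta\in(0,1)$ through the first of the relations
$$z=\frac{\theta^2(2-\theta)}{(1-\theta)^2(1+\theta)},\qquad r=\frac{1-\theta}{1+\theta},\qquad s=\frac{\theta}{2-\theta}.\tag{2}$$
The map $\theta\mapsto z$ is an increasing bijection. Replacing $\theta$ by $1-\theta$ inverts $z$ and exchanges $r$ and $s$. For integers $a,b\ge1$, define
$$\nu_{ab}=\sum_{m\ge1}\frac{4^m}{2m}\binom{a-1}{m-1}\binom{b-1}{m-1},\qquad \psi_{ab}(p)=-2c_p\int_0^\infty\log(1-r^as^b)\,z^{-p-1}dz.$$
Let $N_{ab}$ be independent Poisson variables with means $\nu_{ab}$. They are the limiting numbers of cycles with $a$ edges in the $Y$-path and $b$ edges in the $X$-path. Put
$$Z_+=\sum_{a,b}\psi_{ab}(p)(N_{ab}-\nu_{ab}),\qquad Z_-=\sum_{a,b}\psi_{ba}(p)(N_{ab}-\nu_{ab}).$$
The next lemma is proved in Appendix A.5.

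**Lemma 4.** *Let $0<p<1/4$. Both series converge in $L^2$. Under $H_0$, the vector $-(\overline{S_n(p)},\overline{S_n(-p)})$ converges in distribution to $(Z_+,Z_-)$, and the covariance matrices converge. The correlation $\rho(p)$ of $Z_+$ and $Z_-$ satisfies*
$$c(1-4p)\le\rho(p)\le C(1-4p)$$
*for absolute constants $c,C>0$, and $\rho(p)\to1$ as $p\downarrow0$.*

These results combine into the main theorem.

**Theorem 1.** *Let $X$ and $Y$ be independent and continuous, and fix $0<p\le1$.*

*(i) If $p\ge1/4$, then*
$$\frac{E_0S_n(p)}{\sqrt{v_n(p)}}\begin{bmatrix}\xi_{n,p}(X,Y)\\ \xi_{n,p}(Y,X)\end{bmatrix}\xrightarrow{d}N(0,I_2),$$
*and the correlation of the two coefficients tends to $0$. With the same scaling, $\xi^{sym}_{n,p}$ converges to the skew normal law with location $0$, scale $1$ and shape $1$.*

*(ii) If $p<1/4$, then*
$$E_0S_n(p)\begin{bmatrix}\xi_{n,p}(X,Y)\\ \xi_{n,p}(Y,X)\end{bmatrix}\xrightarrow{d}\begin{bmatrix}Z_+\\ Z_-\end{bmatrix},$$
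*and the correlation tends to $\rho(p)>0$. The marginal limits are not normal, and the limit $\max\{Z_+,Z_-\}$ of the scaled symmetrized coefficient is not skew normal.*

*Proof.* On $\mathbb H$, the matrix $L$ has orthonormal eigenvectors and eigenvalues
$$\phi_k(v)=\sqrt{\frac2n}\cos\frac{\pi k(v-1/2)}n,\qquad \ell_k=4\sin^2\frac{\pi k}{2n}\ge\frac{4k^2}{n^2},\qquad 1\le k<n.\tag{3}$$
For (i), let $B_p=\frac p2(2L^{-1})^p/\sqrt{v_n(p)}$. By (3),
$$\frac4n\|B_p\|^2=\frac{p^2}{nv_n(p)}\sum_k(2/\ell_k)^{2p}\to1,\qquad \|B_p\|_{\max}\le\frac{Cn^{2p-1}}{\sqrt{v_n(p)}}\sum_{k<n}k^{-2p}\to0.$$
Apply Corollary 1 in both directions, then Lemma 2 with $B=t_1B_p$ and $B'=t_2B_p$, and then the Cramér–Wold device. The maximum of two independent standard normal variables has the stated skew normal law.

For (ii), use Lemma 4. Since $\psi_{11}(p)>0$, the independent Poisson summand $N_{11}$ gives $P(Z_\pm>x)\ge e^{-Cx\log x}$ for large $x$. Normal and skew normal laws have smaller tails. ∎

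At $p=1$ we have $v_n(1)=2n^3/45$, which recovers the limiting variance $2/5$ of $\sqrt n\,\xi_n$.

## 3 Behavior under dependence

We now show that the coefficients detect dependence on both sides of the threshold. Let $\tilde Y=F_Y(Y)$ and $g_k(y)=\sqrt2\cos(\pi ky)$. Define a positive semidefinite operator $\mathcal T$ on $\ell^2$ by
$$\mathcal T_{jk}=\frac{2}{\pi^2jk}\,E\big[\operatorname{Cov}\{g_j(\tilde Y),g_k(\tilde Y)\mid X\}\big].$$
Denote its eigenvalues by $\mu_1\ge\mu_2\ge\cdots$. Under independence they equal $\mu_k^0=2/(\pi k)^2$. The following theorem is proved in Appendix A.6.

**Theorem 2.** *Let $(X,Y)$ have a fixed law with continuous marginals.*

*(i) For each $k$, $\lambda_k/n^2\to\mu_k$ in probability. For $1/2<p\le1$,*
$$\xi_{n,p}(X,Y)\xrightarrow{P}1-\frac{\sum_k\mu_k^p}{\sum_k(\mu_k^0)^p}\in[0,1].$$
*This limit is $0$ if and only if $X\perp Y$. It is $1$ if and only if $Y$ is almost surely a measurable function of $X$.*

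*(ii) Let $0<p\le1$, and fix a level in $(0,1)$. Reject $H_0$ when $\xi_{n,p}(X,Y)$ exceeds its exact null critical value. If $X$ and $Y$ are dependent, the power tends to $1$. The same holds for $\xi^{sym}_{n,p}$.*

## 4 Discussion and conclusions

The two directions of Chatterjee's coefficient weight opposite ends of one spectrum. For $p>1/4$, the null variance of $S_n(p)$ is governed by the convergent series $\sum_kk^{-4p}$, and hence by the lowest frequencies along one path. The reverse coefficient uses the lowest frequencies along the other path, and the two become independent. For $p<1/4$, both coefficients respond to the same short cycles with weights of the same sign. Within this family, the skew normal approximation is therefore asymptotically valid exactly for $p\ge1/4$.

We have not found a closed form for $E_0S_n(p)$ when $p<1$. It depends only on $n$ and $p$, so both it and the critical values can be simulated from random permutations. We also give no convergence rates or finite sample comparisons, and the logarithmic variance suggests slow convergence near $p=1/4$. The choice of $p$ for a given class of alternatives remains open.

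## Appendix

Until A.6, $\sigma$ is uniform. Positive constants $c,C$ may change from line to line. They are absolute in A.2, A.3 and Step 1 of A.5, and may depend on $p$ elsewhere.

Let $J$ be the matrix with all entries $1/n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\mathbb H}$ for the operator norm on $\mathbb H$. A transposition $\tau=(u\,v)$ is identified with the matrix $I-\delta\delta^T$, where $\delta=e_u-e_v$. Thus $B^{\sigma\tau}=\tau B^\sigma\tau$.

For a uniform transposition $\tau$ independent of $\sigma$, the spectral gap of Diaconis & Shahshahani (1981) gives
$$\operatorname{Var}f(\sigma)\le\frac{n-1}4E[f(\sigma\tau)-f(\sigma)]^2.\tag{4}$$

### A.1. Proof of Lemma 1

The restrictions of $L$ and $L^\sigma$ to $\mathbb H$ are conjugate, so $\det T_n=1$. The $\lambda_k$ solve $L^\sigma f=\lambda Lf$ on $\mathbb H$, and exchanging the two paths inverts them.

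For $u<v$, the vector $f_x=\min\{\max\{x,u\},v\}$ satisfies $Lf=e_v-e_u$. Hence $x_{uv}=L^{-1/2}(e_u-e_v)$ has $|x_{uv}|^2=|u-v|$. Since
$$T_n=\sum_{\{u,v\}\text{ an edge of the }X\text{-path}}x_{uv}x_{uv}^T,\tag{5}$$
we obtain $S_n(1)=\sum_i|R_{i+1}-R_i|$. Exchanging $X$ and $Y$ gives the formula for $S_n(-1)$. ∎

### A.2. Proof of Lemma 2

We use the exchangeable pairs method of Stein (1986). For single statistics of this type, see Barbour & Chen (2005). Write $\langle B,D\rangle=\operatorname{tr}BD$ and $\beta=\|B\|_{\max}+\|B'\|_{\max}$, and let $Z$ be the centered statistic.

**Step 1: the variance.** The symmetric matrices with zero row sums split orthogonally into three spaces:

- $\mathcal S_0$, the multiples of $I-J$;
- $\mathcal S_1$, the matrices $(I-J)\operatorname{diag}(x)(I-J)$ with $x\in\mathbb H$;
- $\mathcal S_2$, those with zero diagonal.

These are the absolutely irreducible representations of the symmetric group indexed by $(n)$, $(n-1,1)$ and $(n-2,2)$. Write $B=B_0+B_1+B_2$ accordingly. The component $B_1$ corresponds to $x_u=\frac n{n-2}(B_{uu}-\operatorname{tr}B/n)$, so
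$$\|B_0\|^2+\|B_1\|^2\le C\sum_uB_{uu}^2.\tag{6}$$
Schur orthogonality gives
$$\operatorname{Cov}[\langle B,D^\sigma\rangle,\langle B',D'^\sigma\rangle]=\frac{\langle B_1,B_1'\rangle\langle D_1,D_1'\rangle}{n-1}+\frac{2\langle B_2,B_2'\rangle\langle D_2,D_2'\rangle}{n(n-3)}.\tag{7}$$

For $L$, we have $L_0=2(I-J)$, and the vector $x$ defining $L_1$ satisfies $\sum_u|x_u|\le C$. As $\|L\|^2=6n-8$, it follows that $\|L_1\|=O(1)$ and $\|L_2\|^2=2n+O(1)$. In particular, every symmetric $B$ with zero row sums satisfies
$$\operatorname{Var}\langle B,L^\sigma\rangle\le C\|B\|^2/n.\tag{8}$$

The $\mathcal S_1$ part of $Z$ is bounded by $C\beta$ for every $\sigma$. Also $\|B_2\|^2=\|B\|^2+O(n\beta^2)$ and
$$\langle B_2,L_2\rangle=\langle B,L\rangle-2\operatorname{tr}B-\langle B,L_1\rangle=O(n\beta),$$
and the same holds for $B'$. By (7), the two summands of $Z$ have covariance $O(\beta^2)$, and $\operatorname{Var}Z\to\varsigma^2$.

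**Step 2: an exchangeable pair.** For $D\in\mathcal S_2$,
$$\sum_{u<v}(\tau D\tau-D)=-2nD+\sum_{u<v}(\delta^TD\delta)\delta\delta^T=-2(n-1)D.$$
So averaging over $\tau$ multiplies $\mathcal S_2$ by $1-4/n$. It multiplies $\mathcal S_1$ by $1-2/(n-1)$. With $\Delta=\Delta_{uv}=Z(\sigma\tau)-Z(\sigma)$, we get $E[\Delta\mid\sigma]=-\frac4n\{Z+O(\beta)\}$. Exchangeability then yields
$$E[\{Z+O(\beta)\}f(Z)]=\frac n8E[\Delta\{f(Z+\Delta)-f(Z)\}].\tag{9}$$
Put
$$\Gamma=\frac n8E[\Delta^2\mid\sigma]=\sum_u\gamma_u,\qquad \gamma_u=\frac1{8(n-1)}\sum_{v\ne u}\Delta_{uv}^2.$$
Taking $f(x)=x$ in (9) gives $E\Gamma\to\varsigma^2$. A transposition affects a bounded number of edge terms of $Z$, so $|\Delta|\le C\beta$ and $\gamma_u\le C\beta^2$.

**Step 3: concentration of $\Gamma$.** Let $\tau'=(u'\,v')$ be another uniform transposition. Let $\mathcal N$ consist of $u'$, $v'$ and their neighbors in the two paths. This set has at most ten elements and is the same for $\sigma$ and $\sigma\tau'$. Replacing $\sigma$ by $\sigma\tau'$ leaves $\Delta_{uv}$ unchanged unless $u$ or $v$ lies in $\mathcal N$. Therefore
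$$[\Gamma(\sigma\tau')-\Gamma(\sigma)]^2\le C\beta^2\sum_{u\in\mathcal N}\{\gamma_u(\sigma)+\gamma_u(\sigma\tau')\}.$$
Given $\sigma$, or given $\sigma\tau'$, each $u$ lies in $\mathcal N$ with probability $O(1/n)$. By (4), $\operatorname{Var}\Gamma\le C\beta^2E\Gamma\to0$.

Now take $f(x)=e^{itx}$ in (9). The characteristic function of $Z$ satisfies $\varphi_n'(t)=-\varsigma^2t\varphi_n(t)+o(1)$, uniformly on bounded intervals. Hence $\varphi_n(t)\to e^{-\varsigma^2t^2/2}$. ∎

### A.3. Proof of Lemma 3

**Step 1: a factorization.** The identity below is of the Ihara–Bass type (Bass, 1992). The centering of resolvents is a device from free probability (Haagerup, 1997).

For $0<\theta<1$, put $\alpha_\theta=4\theta^2/(1-\theta^2)$ and define $K_\theta$ by
$$\alpha_\theta(L+\alpha_\theta I)^{-1}=\theta I+(1-\theta)K_\theta.$$
Fold $\mathbb Z$ onto $[n]$ by identifying $v$ with $1-v$ and with $v+2n$. Then $L$ is the folded Laplacian of $\mathbb Z$. On $\mathbb Z$, the corresponding resolvent is convolution with $\theta r^{|j|}$. Thus $K_\theta$ is the symmetric stochastic matrix of the folded walk that takes a step $j\ne0$ with probability $\frac\theta{1-\theta}r^{|j|}$.

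A step $j$ fixes at most one point of $[n]$ unless $2n$ divides $j$. The latter event has probability at most $1/(2n)$, since the step probabilities decrease in $|j|$. Hence
$$0\le\operatorname{tr}K_\theta\le2.\tag{10}$$

Write $K=K_\theta$, $K'=K_{1-\theta}^\sigma$ and $W=KK'$. Let $U=\theta I+(1-\theta)K$ and $U'=(1-\theta)I+\theta K'$. Then
$$UL=\alpha_\theta(1-\theta)(I-K),\qquad L^\sigma U'=\alpha_{1-\theta}\,\theta\,(I-K').$$
Relation (2) says that $z\alpha_{1-\theta}\theta=\alpha_\theta(1-\theta)$. Consequently
$$U(L+zL^\sigma)U'=\alpha_\theta(1-\theta)\{(I-K)U'+U(I-K')\}=\alpha_\theta(1-\theta)(I-W).$$
Up to an additive constant that does not depend on $\sigma$, $\Phi(z)$ therefore equals
$$\log{\det}_{\mathbb H}(I-W)=-\sum_{m\ge1}\frac{\operatorname{tr}W^m-1}{m}.\tag{11}$$
The series converges by Step 2 and the symmetry $(\theta,\sigma)\mapsto(1-\theta,\sigma^{-1})$.

In the rest of this proof $z\le1$, so $\theta\le1/2$ and $z\asymp\theta^2$. The eigenvalues of $K$ on $\mathbb H$ are $\{\alpha_\theta/(\ell_k+\alpha_\theta)-\theta\}/(1-\theta)$. They are at least $-\theta$, and by (3) their absolute values sum to at most $Cn\theta$. Thus
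$$\|K-J\|_{\max}\le C\theta,\qquad \|K-J\|^2\le Cn\theta.\tag{12}$$

**Step 2: a spectral gap.** We show that there are an absolute constant $\kappa<1$ and a set $\mathcal E$ of permutations such that
$$P(\mathcal E^c)\le Cn^{-100},\qquad \|W\|_{\mathbb H}\le\kappa\ \text{ on }\mathcal E,\qquad \|W\|_{\mathbb H}\le1-cn^{-2}\ \text{ always}.\tag{13}$$

The eigenvalues of $K$ give $I-K\ge3L/16$ and $I+K\ge I/2$, so $I-K^2\ge L/12$.

Let $K_1=I-L/2$ be the folded simple walk. The walk $K_{1-\theta}$ takes a unit step with probability $1-s\ge2/3$. If $x$ and $y$ are the eigenvalues of $K_1$ and $K_{1-\theta}$ on the same $\phi_k$, then
$$1-y^2\ge1-|y|\ge\tfrac23(1-|x|)\ge\tfrac13(1-x^2).$$
So $I-K'^2\ge\tilde L^\sigma/12$, where $\tilde L=4(I-K_1^2)$. This is the Laplacian of the Hamiltonian cycle $1,3,5,\dots,6,4,2,1$.

Let $g\ge4/n^2$ be the least eigenvalue of $L+\tilde L^\sigma$ on $\mathbb H$. For $f\in\mathbb H$ and $h=Kf$, we have $f^TLf\ge h^TLh$. Hence
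$$|f|^2-|K'h|^2=f^T(I-K^2)f+h^T(I-K'^2)h\ge\frac g{12}|h|^2\ge\frac g{12}|K'h|^2.$$
This gives $\|W\|_{\mathbb H}^2\le(1+g/12)^{-1}$ and the last assertion of (13).

For $k\le n/2$, at most $2(en/\epsilon k)^{\epsilon k}$ subsets of a path or cycle have at most $\epsilon k$ boundary edges. A set of size $k$ can have this property only if $k\ge1/\epsilon$. For a small fixed $\epsilon$, the probability that some nonempty set of size at most $n/2$ has it in both graphs is at most
$$\sum_{1/\epsilon\le k\le n/2}4\Big(\frac{en}{\epsilon k}\Big)^{2\epsilon k}\Big(\frac kn\Big)^k\le4\sum_{1/\epsilon\le k\le n/2}\Big(\frac kn\Big)^{k/2}\le Cn^{-100}.$$
Let $\mathcal E$ be the complementary event. By Cheeger's inequality, a multigraph with edge expansion at least $\epsilon$ and degrees at most $4$ has Laplacian gap at least $\epsilon^2/8$ (Mohar, 1989). So $g\ge\epsilon^2/8$ on $\mathcal E$, which proves (13).

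**Step 3: returns are rare.** We use the exposure argument of Broder & Shamir (1987). Start at a uniform observation and move alternately by $K$ and $K'$, in either order. Reveal $\sigma$ only at visited observations.

Suppose that the positions $v_0,\dots,v_i$ are distinct. The next step uses the rank of $v_i$ that was not used to reach it. This rank is uniform among $n-i$ unused values. By double stochasticity and (10), the next position repeats an earlier one with probability at most $(i+2)/(n-i)$. Thus a repetition within $t$ steps has probability at most $Ct^2/n$. In particular,
$$E\operatorname{tr}W^m\le Cm^2.\tag{14}$$

**Step 4: the variance of each trace.** Assume $\theta\ge n^{-2}$. Passing from $\sigma$ to $\sigma\tau$ replaces $(KK')^m$ by $(K\tau K'\tau)^m$. Insert the $2m$ copies of $\tau$ one at a time. Each insertion changes the trace by $-\delta^TM\delta$. Here $M$ is a product of $2m$ factors that alternate between $K$ and $K'$, with $\tau$ in some of the gaps. We bound $\delta^TM\delta$ both in mean and in size.

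The matrix $M$ is doubly stochastic, and
$$|\delta^TM\delta|\le(M_{uu}+M_{uv})+(M_{vu}+M_{vv}).$$
The inserted transpositions have no effect until the walk visits $\{u,v\}$. So each bracket is at most the probability that the walk of Step 3, started from $u$ or from $v$, visits $\{u,v\}$ at one of the times $1,\dots,2m$. Averaging over $\sigma$ and $\tau$ gives
$$E|\delta^TM\delta|\le\frac{Cm^2}n+\frac{4m}{n-1}\le\frac{Cm^2}n.\tag{15}$$

We have three bounds on the size.

(a) Multiplying by a doubly stochastic matrix does not increase $\|\cdot\|_{\max}$. Since $M$ contains a factor $K$, (12) gives $|\delta^TM\delta|\le4\|M-J\|_{\max}\le C\theta$.

(b) Group the factors of $M$ into $m$ consecutive pairs. Each pair has the same norm on $\mathbb H$ as $W$, evaluated at $\sigma$ or at $\sigma\tau$. By (13), $|\delta^TM\delta|\le2\kappa^m$ when both permutations lie in $\mathcal E$. It is always at most $2(1-cn^{-2})^m$.

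(c) If $m\ge2$, then $|\delta^TM\delta|\le C\theta^{3/2}\sqrt{\log n}$ outside an event of probability $Cn^{-100}$.

To prove (c), fix $\tau$. The product $M$ contains a block $K\tau^iK'\tau^jK$ with $i,j\in\{0,1\}$. Each entry of this block, minus $1/n$, has the form $f^TK'h$ with deterministic $f,h\in\mathbb H$. These vectors are permuted columns of $K-J$. Their entries are $O(\theta)$ and their absolute sums are at most $2$, so $|f|^2+|h|^2\le C\theta$. By (10),
$$|Ef^TK'h|=\frac{|\operatorname{tr}K_{1-\theta}-1|}{n-1}|f^Th|\le\frac{C\theta}n\le C\theta^{3/2}.$$

Put $w_x=|f_x|+|h_x|$. Exchanging $\sigma(x)$ and $\sigma(y)$ changes $f^TK'h$ by at most $C\theta(w_x+w_y)$. We use the permutation martingale of Maurey (1979), revealing $\sigma(x)$ in decreasing order of $w_x$. Two possible values of $\sigma(x)$ are coupled by a transposition with a later point, so the increment at $x$ is at most $C\theta w_x$. The squares of these bounds sum to at most $C\theta^3$. Azuma's inequality and a union bound over the $4n^2$ entries show that all are $O(\theta^{3/2}\sqrt{\log n})$, outside an event of probability $Cn^{-100}$. As in (a), this proves (c).

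Set $\epsilon_1=\min\{\theta,\kappa\}$, and $\epsilon_m=\min\{\theta,\kappa^m,\theta^{3/2}\sqrt{\log n}\}$ for $m\ge2$. Combining (15) with (a)–(c) gives
$$E(\delta^TM\delta)^2\le\frac{Cm^2\epsilon_m}n+Cn^{-100}(1-cn^{-2})^{2m}.$$
By (4),
$$\frac1m\operatorname{sd}[\operatorname{tr}W^m]\le Cm\sqrt{\epsilon_m}+Cn^{-49}(1-cn^{-2})^m.\tag{16}$$
The last terms sum to $O(n^{-47})$. Also $\sum_mm\min\{x,\kappa^m\}^{1/2}\le C\sqrt x\log^2(2+1/x)$ for $x>0$. Hence (11) yields
$$\operatorname{sd}[\Phi(z)]\le C\sqrt\theta\log^2(e/\theta),\qquad \operatorname{sd}[\Phi(z)+\operatorname{tr}W]\le C\theta^{3/4}\log^3n.\tag{17}$$

**Step 5: the linear term.** By (3) and (8), for every $z>0$,
$$\operatorname{Var}G(z)\le\frac Cn\sum_k\Big(\frac z{\ell_k+2z}\Big)^2\le C\min\{n^3z^2,\sqrt z,1\}.\tag{18}$$

The matrix $D=K_{1-\theta}-K_1$ has operator norm at most $2s\le C\theta$, and $\sum_uD_{uu}^2\le C$ by (10). Thus (6), (7) and (12) give $\operatorname{sd}\langle K-J,D^\sigma\rangle\le C\theta$.

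Next, up to an additive constant,
$$-\operatorname{tr}(KK_1^\sigma)=\sum_k\frac{\alpha_\theta}{2(1-\theta)(\ell_k+\alpha_\theta)}\,\phi_k^TL^\sigma\phi_k.$$
Since $\alpha_\theta/(2z)$ and its reciprocal are $1+O(\theta)$, the coefficients equal $\{1+O(\theta)\}z/(\ell_k+2z)$, uniformly in $k$. Applying (8) gives $\operatorname{sd}[\operatorname{tr}W+G(z)]\le C\theta$. With (17), this proves the second inequality of the lemma for $\theta\ge n^{-2}$.

Finally, a transposition replaces at most four terms in (5). Adding one such term to a positive semidefinite matrix raises $\log\det(I+z\,\cdot)$ by an amount between $0$ and $zn$. By (4), $\operatorname{sd}[\Phi(z)]\le Cn^{3/2}z$ for all $z$. With (17) and (18), this proves the first inequality for $\theta\ge n^{-2}$. When $\theta<n^{-2}$ we have $n^{3/2}z\le Cz^{5/8}$, so both inequalities hold in that range too. ∎

### A.4. Proof of Corollary 1

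The difference vanishes at $p=1$. For $p<1$,
$$c_p\int_0^\infty\frac{z^{-p}}{\ell+2z}\,dz=\frac p2(2/\ell)^p.$$
By (1) and Minkowski's inequality, it suffices to show that
$$\int_0^\infty\operatorname{sd}[\Phi(z)-G(z)]\,z^{-p-1}dz=o\big(\sqrt{v_n(p)}\big).$$
For large $n$, split the integral at $z_0=n^{-9/4}$ and $z_1=(\log n)^{-24}$, and use Lemma 3.

The range $(0,z_0)$ contributes at most $Cn^{3/2}z_0^{1-p}=Cn^{2p-1/2-(1-p)/4}$.

The range $(z_0,z_1)$ contributes at most $C\log^3n\int_{z_0}^{z_1}z^{3/8-p-1}dz$. This is $O(1)$ for $p=1/4$. For $p>1/4$, it is at most $Cn^{\frac94(p-3/8)_+}\log^4n=o(n^{2p-1/2})$.

For $z\ge1$, both standard deviations are bounded, by symmetry and (18). So the range $(z_1,\infty)$ contributes at most $Cz_1^{1/4-p}(\log\log n)^3$.

All three contributions are $o(\sqrt{v_n(p)})$. ∎

### A.5. Proof of Lemma 4

**Step 1: the limiting series.** Let $(z,\theta,r,s)$ and $(z',\theta',r',s')$ satisfy (2), and put
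$$Q(z,z')=4\sum_{a,b}\nu_{ab}\log(1-r^as^b)\log(1-r'^as'^b).$$
We have $rs\le1/9$ and
$$\sum_{a,b}\nu_{ab}x^ay^b=-\frac12\log\Big(1-\frac{4xy}{(1-x)(1-y)}\Big).$$
At $x=rr'$ and $y=ss'$, the fraction equals
$$\frac{\theta\theta'}{\theta+\theta'}\cdot\frac{(1-\theta)(1-\theta')}{2-\theta-\theta'}\le\frac1{16}.$$
Hence $Q\asymp\min\{\theta,\theta'\}\min\{1-\theta,1-\theta'\}$. Writing $z=e^{2t}$ and $z'=e^{2t'}$, this says $Q\asymp e^{-d}$, where $d$ is the diameter of $\{0,t,t'\}$. By Tonelli's theorem,
$$\sum\nu_{ab}\psi_{ab}^2=4c_p^2\iint Q\,e^{-2p(t+t')}dt\,dt',\qquad \sum\nu_{ab}\psi_{ab}\psi_{ba}=4c_p^2\iint Q\,e^{-2p(t-t')}dt\,dt'.$$

Since $|t-t'|\le d$, the second double integral lies between two absolute positive constants. In the first, the quadrant $t,t'<0$ contributes an amount comparable to $1/\{(1-2p)(1-4p)\}$. Elsewhere $-(t+t')\le d$, so the remaining contribution is bounded.

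As $\nu_{ab}=\nu_{ba}$, both series converge in $L^2$ and have the same variance. We also obtain $\rho(p)\asymp1-4p$. Dominated convergence gives $\rho(p)\to1$ as $p\downarrow0$.

**Step 2: truncation.** By Lemma 3 and symmetry, restricting (1) to $z\in[1/A,A]$ causes an $L^2$ error that tends to zero as $A\to\infty$, uniformly in $n$. For fixed $A$, (16) lets us keep only the terms $m\le m_0$ of (11). The upper limit in $n$ of this second error tends to zero as $m_0\to\infty$.

A *word* is a sequence $w=(i_1,j_1,\dots,i_m,j_m)$ of nonzero integers. Put $a=\sum_t|i_t|$ and $b=\sum_t|j_t|$. Let $C_w$ count the observations that return to themselves after these folded steps, taken alternately along the $Y$-path and the $X$-path. The normalizing constants of the two step laws cancel, so
$$\operatorname{tr}W^m=\sum_wr^as^bC_w.\tag{19}$$

We claim that, for all integers $m,q\ge1$,
$$\sup_{n,\theta'}E\big[\operatorname{tr}(K_{\theta'}K_{\theta'}^\sigma)^m\big]^q<\infty.\tag{20}$$
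Expand the power and group the indices by their equality pattern. A pattern with $k$ distinct observations contributes the product of two sums, divided by $n(n-1)\cdots(n-k+1)$. One sum is over their distinct $Y$-ranks and the other is over their distinct $X$-ranks.

In each sum, the matrix entries define a graph in which every vertex meets an edge or a loop. A component with at least two vertices contributes at most $n$: keep a spanning tree and use stochasticity. A one-vertex component contributes at most $2$, by (10). Each sum is therefore at most $2^kn^{k/2}$, which proves (20).

On $[1/A,A]$ we have $r,s\le r_0<1$. Choose $\theta'$ whose parameter $r'$ exceeds $r_0$. The part of (19) with $a+b>h$ is then at most $C_{m,A}(r_0/r')^h\operatorname{tr}(K_{\theta'}K_{\theta'}^\sigma)^m$. By (20), it tends to zero in $L^2$ as $h\to\infty$, uniformly in $n$. The same domination shows that each $C_w$ has bounded moments of all orders. It remains to find the joint limit of finitely many $C_w$.

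**Step 3: short cycles.** Direct each path by increasing rank, and give the paths different colors. Consider a fixed colored directed graph with $k$ vertices and $e=e_X+e_Y$ edges, in which each color forms disjoint directed paths. Its $X$-ranks can be chosen in $(1+o(1))n^{k-e_X}$ ways, and its $Y$-ranks in $(1+o(1))n^{k-e_Y}$ ways. They are matched by $\sigma$ with probability $(1+o(1))n^{-k}$. So the expected number of embeddings is
$$(1+o(1))\,n^{k-e}.\tag{21}$$
Prescribing one of the four path ends costs a factor $O(1/n)$, and prescribing two costs $O(1/n^2)$.

Fix $h$. With probability tending to one, no connected subgraph with at most $h$ edges contains two cycles, or a cycle and a path end, or two path ends. We work on this event.

A closed walk following a word never backtracks, even cyclically, except where it is folded. If a closed walk with $a+b\le h$ were folded, it would trace a tree containing exactly one path end. It would then have to backtrack at another leaf, which is impossible. Hence each such walk is unfolded and winds a whole number of times around one cycle.

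By (21), overlapping cycles contribute nothing to the limiting joint factorial moments of the cycle counts, and the contributions of disjoint cycles factorize. The counts of different types therefore converge to independent Poisson variables. There are $4^m\binom{a-1}{m-1}\binom{b-1}{m-1}$ words with given $m,a,b$. A cycle with $m$ segments of each color is read once from each of its $2m$ color changes. Thus the limiting mean number of cycles with given $a,b$ is $\nu_{ab}$.

Such a cycle, traversed $j$ times, contributes $2m(r^as^b)^j$ to $\operatorname{tr}W^{mj}$. Its contribution to the negative of (11) is
$$\sum_{j\ge1}\frac2j(r^as^b)^j=-2\log(1-r^as^b),$$
restricted to $mj\le m_0$ and $j(a+b)\le h$ in the truncated statistic.

So the truncated version of $-(\overline{S_n(p)},\overline{S_n(-p)})$ converges to a pair of finite centered Poisson sums. By (20), means and covariances converge as well. Now let $h$, then $m_0$, then $A$ tend to infinity. The coefficients increase to $\psi_{ab}(p)$ and $\psi_{ba}(p)$, so by Step 1 the Poisson sums tend to $(Z_+,Z_-)$ in $L^2$. The error bounds of Step 2 complete the proof. ∎

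### A.6. Proof of Theorem 2

**Part (i).** Let $\tilde X=F_X(X)$ and $m_j(x)=E[g_j(\tilde Y)\mid\tilde X=x]$. List the transformed observations as $(\tilde X_{(i)},\tilde Y_{[i]})$ in increasing order of $X$. Given the $\tilde X$ values, the $\tilde Y_{[i]}$ are independent. So $n^{-1}\sum_ig_j(\tilde Y_{[i]})g_k(\tilde Y_{[i+1]})$ has conditional variance $O(1/n)$ and conditional mean $n^{-1}\sum_im_j(\tilde X_{(i)})m_k(\tilde X_{(i+1)})$.

Approximating $m_k$ in $L^1[0,1]$ by Lipschitz functions shows that $n^{-1}\sum_i|m_k(\tilde X_{(i+1)})-m_k(\tilde X_{(i)})|\to0$ in mean. The average above therefore tends in probability to $E[m_j(\tilde X)m_k(\tilde X)]$. By (3) and the Glivenko–Cantelli theorem,
$$\phi_j^TL^\sigma\phi_k\xrightarrow{P}2E\big[\operatorname{Cov}\{g_j(\tilde Y),g_k(\tilde Y)\mid X\}\big].$$

Thus $n^{-2}T_n$, written in the basis $(\phi_k)$ and padded with zeros, converges entrywise in probability to $\mathcal T$. Since $L^\sigma\le4I$, we have
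$$0\le n^{-2}T_n\le\operatorname{diag}(k^{-2}),\qquad \lambda_k\le n^2/k^2.\tag{22}$$
The entries are bounded by $1/(jk)$, so the convergence holds in Hilbert–Schmidt norm. Hence $\lambda_k/n^2\to\mu_k$ in probability. For $p>1/2$, dominated convergence gives the limits of $n^{-2p}S_n(p)$ and of its null mean.

By the law of total covariance, $0\le\mathcal T\le\operatorname{diag}(\mu_k^0)$, so $0\le\mu_k\le\mu_k^0$. Comparing traces, we have $\mu_k=\mu_k^0$ for all $k$ exactly when every $m_k$ vanishes. The cosines and the constant function form a basis, so this is equivalent to independence.

If all $\mu_k$ vanish, then $\operatorname{Var}[g_1(\tilde Y)\mid X]=0$. As $g_1$ is injective on $[0,1]$, $Y$ is almost surely a function of $X$. The converse is immediate.

**Part (ii).** We first prove that, for every permutation and every $z>0$,
$$\Phi(z)-E_0\Phi(z)\le C\log^2(2+n^2z).\tag{23}$$
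By symmetry we may assume $z\le1$. Put $H=2+n\theta$ and $\omega(u)=\log\det_{\mathbb H}(I-uW)$ for $0\le u\le1$. Since $\operatorname{tr}W^m\ge0$,
$$\omega'(u)=-\sum_{m\ge1}u^{m-1}(\operatorname{tr}W^m-1)\le\frac1{1-u}.$$

Let $\eta$ run over the complex eigenvalues of $W$ on $\mathbb H$. Then $|\eta|<1$ and $\sum\eta\ge-1$. By Schur's inequality and (12), $\sum|\eta|^2\le\|W-J\|^2\le CH$. For $u\ge1/2$,
$$-\operatorname{Re}\frac\eta{1-u\eta}\le-\operatorname{Re}\eta+8|\eta|^2.$$
This follows by subtraction when $|\eta|\le1/2$, and from $\operatorname{Re}\{u\eta/(1-u\eta)\}\ge-1/2$ otherwise. Summing over $\eta$ gives $\omega'(u)\le CH$. Use the first bound up to $u=1-1/H$ and the second afterwards. We obtain $\omega(1)\le\log H+C$.

For the null mean, apply (14) to the terms $m\le C\log H$ of (11). For larger $m$, use $|\operatorname{tr}W^m-1|\le CH\|W\|_{\mathbb H}^{m-2}$ and (13). This gives $E_0\omega(1)\ge-C\log^2H$, and (23) follows.

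Now let $X$ and $Y$ be dependent and $p<1$. By (1),
$$n^{-2p}\,\overline{S_n(p)}=c_p\int_0^\infty\overline{\Phi(t/n^2)}\,t^{-p-1}dt.$$
By (22) and (23), $\overline{\Phi(t/n^2)}\le C\min\{t,\log^2(2+t)\}$, which is integrable against $t^{-p-1}dt$. Every subsequence has a further subsequence along which all $\lambda_k/n^2$ converge almost surely. Along it, (22) and the reverse Fatou lemma give
$$\limsup n^{-2p}\,\overline{S_n(p)}\le c_p\int_0^\infty\sum_k\log\frac{1+t\mu_k}{1+t\mu_k^0}\;t^{-p-1}dt<0.$$
Hence $P(\overline{S_n(p)}\le-\varepsilon n^{2p})\to1$ for some $\varepsilon>0$ depending on $p$ and the law. For $p=1$ this follows from part (i).

By Lemma 2, Corollary 1 and Lemma 4, the null standard deviation of $S_n(\pm p)$ is $o(n^{2p})$. By Chebyshev's inequality, so are the critical values of $-\overline{S_n(p)}$ and of $\max\{-\overline{S_n(p)},-\overline{S_n(-p)}\}$. Both tests are therefore consistent. ∎
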